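\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]

\newcommand\norm[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\inter}{int}
\allowdisplaybreaks

\title{\LARGE \bf Global Predefined-Time Target Localization and Circumnavigation under Bounded Bearing Errors: The Exact Safety Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a planar single-integrator agent that knows its own position and must localize and orbit an unknown stationary target by a chosen deadline. Its bearing measurements carry arbitrary errors with a known bound $\beps>0$. We ask for a controller that reaches the orbit of radius $d^*$ on time when the bearings are exact, and that keeps the distance to the target at least $\min\{d(0),r\}$ under all admissible errors, where $d(0)$ is the initial distance. We prove that one exists if and only if $\beps<\pi/2$ and $r<d^*(1-\sin\beps)$. Our controller needs neither an initial guess nor a bound on $d(0)$. It meets the same deadline under all admissible errors, up to residuals of the order of the actual, unknown error level. Lower bounds show that its number of measurements has optimal growth in $d(0)$, and that in the small-error limit its localization error can be made arbitrarily close to optimal for the clearance it keeps. We also determine how fast the peak speed must grow with $d(0)$.
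\end{abstract}

\section{INTRODUCTION}

An agent that inspects or monitors an object is often required to circle it at a given distance. If the object does not report its position, the agent has to find that position from measurements whose quality depends on its own motion. It must also stay clear of the object while the position is still uncertain.

Bearings are attractive for this task because a passive camera can supply them. However, a single bearing carries no range information, and a small angular error can conceal the parallax of a distant target. Both facts matter in \textit{Bearing-only Target Localization and Circumnavigation} (\textit{BoTLC}) once a deadline and a safety distance are imposed.

Exponentially convergent BoTLC algorithms go back to Deghat et al.\ \cite{deghat2014}. The scalar estimator of Cao et al.\ \cite{cao2020} adds collision avoidance for exact bearings. Sui and Deghat recently gave a realization of it that needs no bearing rate \cite{sui2026a}, as well as an exponentially convergent discrete-time design \cite{sui2026b}. Both papers leave a theoretical treatment of noise to future work. Finite-time convergence is obtained in \cite{chen2023}, and a communication-free fixed-time design is reported in \cite{jiang2026}, whose full text was not available to us.

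Our starting point is the predefined-time theorem of Sui and Deghat \cite{sui2025}. It assumes exact, continuously available bearings and an initial estimate whose error is smaller than the orbit radius $d^*$. Without the second assumption their agent can hit the target (Remark~\ref{rem:compare}). Their commanded speed also grows faster than any polynomial in the initial distance.

Bounded bearing errors have been studied in localization, where one intersects the wedges compatible with the measurements \cite{tokekar2013,zamani2023}. Closest to our setting, Bouchard et al.\ \cite{bouchard2020} reach a target at a cost linear in its unknown distance from wedges of opening at most $\pi$. Xiao et al.\ \cite{xiao2026} certify the approach to a source in a known bounded region. In those two works the agent is meant to reach the target, and no clearance is required. To our knowledge, it was not known which clearances are compatible with predefined-time BoTLC under bounded errors. For the model of \cite{sui2025}, namely a stationary target and a planar single integrator with known position and no speed limit, our contributions are the following.

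\begin{itemize}
\item We obtain predefined-time localization and circumnavigation from every initial estimate and every initial position other than the target. The result holds under any known error bound $\beps<\pi/2$, with residuals $O(d^*\tan\eps)$ at the actual error level $\eps\le\beps$. For exact bearings, convergence is exact and the agent does not overshoot the orbit from outside (Theorem~\ref{thm:main}).

\item We show that a clearance $r$ can be guaranteed at the same time if and only if $\beps<\pi/2$ and $r<d^*(1-\sin\beps)$ (Theorem~\ref{thm:iff}).

\item The agent reaches its orbit along a path of length $O(d(0)+d^*)$, after logarithmically many readings, and its peak speed can be nearly linear in $d(0)$ (Theorem~\ref{thm:cost}). We prove corresponding lower bounds on accuracy, speed and the number of readings for all deterministic controllers (Theorem~\ref{thm:lower}).
\end{itemize}

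Besides wedge intersection, we borrow doubling search \cite{baeza1993,bouchard2020}, the time scaling behind predefined-time systems \cite{sanchez2018,aldana2022}, and a lemma of Gr\"unbaum \cite{grunbaum1959}. The main new ingredient is a one-bit test that shrinks a polygon around the target while the agent stays outside it.

\section{PRELIMINARIES}

\subsection{Useful Lemmas}

Write $B(\bm z,a)$ for the closed disc with center $\bm z$ and radius $a\ge0$. The first lemma gives the expansion constant of the plane \cite{grunbaum1959}, and the second is a discrete Sturm comparison. We prove both for completeness.

\begin{lemma}\label{lem:expand}
If the discs $B(\bm z_i,a_i)$ of a family intersect pairwise, then the discs $B(\bm z_i,2a_i/\sqrt3)$ have a common point.
\end{lemma}

\begin{proof}
By Helly's theorem it suffices to treat three discs. If one radius is zero, that center lies in all three. Otherwise let $\bm p$ minimize $\max_i\norm{\bm p-\bm z_i}/a_i$, and assume that the minimum $\mu$ is positive.

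The point $\bm p$ lies in the convex hull of the centers attaining the maximum, since otherwise a small move toward that hull would lower it. Hence two such centers $\bm z_i,\bm z_j$ subtend an angle of at least $2\pi/3$ at $\bm p$. Therefore
\begin{align*}
(a_i+a_j)^2&\ge\norm{\bm z_i-\bm z_j}^2\ge\mu^2(a_i^2+a_ia_j+a_j^2)\\
&\ge\tfrac34\mu^2(a_i+a_j)^2,
\end{align*}
and $\mu\le2/\sqrt3$.
\end{proof}

\begin{lemma}\label{lem:sturm}
Let $0<\beta<\pi/2$ and $A\ge0$. If $v_k\ge-A$ and $v_{k+1}+v_{k-1}\le2v_k\cos\beta$ for all $k\in\mathbb Z$, then $v_0\le2A$.
\end{lemma}

\begin{proof}
Replacing $v_k$ by $(v_k+v_{-k})/2$, we may assume $v_{-k}=v_k$. Put $f_k=v_{k+1}+v_{k-1}-2v_k\cos\beta\le0$. Induction on $k\ge1$ gives
\begin{equation*}
v_k=v_0\cos k\beta+\frac{f_0\sin k\beta}{2\sin\beta}+\sum_{i=1}^{k-1}\frac{f_i\sin((k-i)\beta)}{\sin\beta}.
\end{equation*}
Take $k=\lfloor\pi/\beta\rfloor\ge2$. Then $2\pi/3\le k\pi/(k+1)<k\beta\le\pi$, so all the sines are nonnegative and $\cos k\beta\le-1/2$. If $v_0>0$, it follows that $-A\le v_k\le-v_0/2$.
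\end{proof}

\subsection{Background and Notations}

The target is at an unknown fixed point $\bm x\in\mathbb R^2$. The agent knows its position $\bm y(t)$, which obeys
\begin{equation}
\dot{\bm y}(t)=\bm u(t).
\end{equation}
Let $d(t)=\norm{\bm x-\bm y(t)}$, and let $\theta(t)$ be the polar angle of $\bm x-\bm y(t)$. The estimate of $\bm x$ is $\hat{\bm x}(t)$, and its error is $\tilde{\bm x}=\hat{\bm x}-\bm x$. We write $J$ for the counterclockwise rotation by $\pi/2$, $\angle(\cdot,\cdot)\in[0,\pi]$ for the angle between two vectors, and $\per$ for perimeter.

The sensor returns a unit vector $\bm w(t)$. It has \textit{error level} $\eps$ if
\begin{equation}\label{eq:sensor}
\angle\big(\bm w(t),\bm x-\bm y(t)\big)\le\eps\quad\text{whenever }\bm y(t)\ne\bm x.
\end{equation}
The errors may be biased, discontinuous or adversarial. Level $0$ means exact bearings.

\begin{definition}\label{def:run}
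A \textit{controller} is a deterministic causal rule that produces $\bm u$ and $\hat{\bm x}$ from the initial data and a measurable signal $\bm w$. Its response exists for as long as the distance traveled stays finite. A \textit{run of level $\eps$} for the target $\bm x$ is a signal together with its response, on any time interval starting at $0$ on which \eqref{eq:sensor} holds. The controller is \textit{$(r,\eps)$-safe} if every such run with $d(0)>0$ has finite length on bounded time intervals and satisfies
\begin{equation}
d(t)\ge\min\{d(0),r\}.
\end{equation}
\end{definition}

\subsection{Problem Statements}

The data are a deadline $T_c$, a radius $d^*$, an angular velocity $\omega^*$, a clearance $r$ and an error bound $\beps$, all positive. One controller must meet the following two requirements for all $\bm x$, all $\bm y(0)\neq\bm x$ and all $\hat{\bm x}(0)$.

\begin{problem}[Target Localization]\label{prob:loc}
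With exact bearings, the closed loop has a solution on $[0,\infty)$, and $\tilde{\bm x}(t)=\bm 0$ for $t\ge T_c$.
\end{problem}

\begin{problem}[Safe Circumnavigation]\label{prob:circ}
With exact bearings, $d(t)=d^*$ and $\dot\theta(t)=\omega^*$ for $t\ge T_c$. In addition, the controller is $(r,\beps)$-safe.
\end{problem}

We will also bound the residual errors at every level $\eps\le\beps$. The controller knows $\beps$ but not $\eps$.

\section{PROPOSED ALGORITHM}\label{sec:alg}

Suppose that
\begin{equation}\label{eq:limit}
\beps<\pi/2,\qquad r<d^*(1-\sin\beps).
\end{equation}
For positive integers $N$ and $m$, put
\begin{equation*}
\beta=\frac{2\pi m}{N},\quad c=\cos\beta,\quad s=\sin\beta,\quad\lambda=\sec\frac\pi N.
\end{equation*}
Choose $N$, $m$ and $\eta>0$ so that
\begin{equation}\label{eq:design}
\beta\le\pi/2-\beps,\qquad\lambda(c+3\eta)\le1-r/d^*.
\end{equation}
Such a choice exists: with $m=\lfloor N(\pi/2-\beps)/(2\pi)\rfloor$, we have $\lambda c\to\sin\beps$ as $N\to\infty$. In particular, $\lambda-1$ and $\eta$ may be taken arbitrarily small. Every admissible choice has $N\ge5$, $\lambda<5/4$ and $\eta<1/3$. Set
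\begin{equation}
\varrho=(1-c)d^*,
\end{equation}
so that $\varrho>r$ by \eqref{eq:design}. We first describe the path of the agent, and then its speed.

\subsection{Target Estimator}

Let $\bm n_0=-\bm w(0)$, let $\bm n_j$ be its counterclockwise rotation by $2\pi j/N$, and let $\bm\tau_j=J\bm n_j$. Indices are taken modulo $N$. To \textit{apply test $j$}, the agent reads $\bm w$ at its current position and records
\begin{equation}\label{eq:test}
\sigma=\begin{cases}+1,&\bm\tau_j^\top\bm w\le0,\\-1,&\bm\tau_j^\top\bm w>0.\end{cases}
\end{equation}
The estimator stores $N$ numbers $H_j$, which define the polygon
\begin{equation}
Q=\{\bm z:\bm n_j^\top\bm z\le H_j\text{ for all }j\}.
\end{equation}

\textbf{Step 1 (enclosure).} Let $\bm p_0=\bm y(0)$ and $M=\lceil N/m\rceil$. For $k=0,\dots,M-1$, do the following with $j=km$. Move straight to $\bm q_k=\bm p_k+d^*\bm n_j$. Continue in the direction $\bm\tau_j$, applying test $j$ at distances $d^*,2d^*,4d^*,\dots$ from $\bm q_k$. Stop at the first point $\bm p_{k+1}$ where $\sigma=+1$, and set
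\begin{equation}\label{eq:init}
H_{j+i}=\bm n_{j+i}^\top\bm p_{k+1}+d^*,\qquad i=1,\dots,m,
\end{equation}
overwriting any earlier value. After the last leg, all the $H_j$ are defined.

\textbf{Step 2 (contraction).} From the current values, compute
\begin{align}
\Gamma_j&=\tfrac12(H_{j+m}+H_{j-m})-cH_j-\varrho,\label{eq:gain}\\
\bm y_j&=H_j\bm n_j+\frac{H_{j+m}-H_{j-m}}{2s}\,\bm\tau_j.\label{eq:point}
\end{align}
If $\max_j\Gamma_j\le\eta\varrho$, go to Step 3. Otherwise take the first $j$ maximizing $\Gamma_j$. Move to $\bm y_j$ along a straight segment, replacing any part of it in $\inter Q$ by the counterclockwise arc of $\partial Q$. Apply test $j$, update
\begin{equation}\label{eq:update}
H_{j+\sigma m}\leftarrow H_{j+\sigma m}-\Gamma_j,
\end{equation}
and repeat Step 2.

\textbf{Step 3 (estimation).} Move straight to the nearest point of $Q$ and travel once around $\partial Q$. Take readings $\bm w_i$ at $\lceil\per(Q)/(\eta\varrho)\rceil$ points $\bm o_i$, equally spaced in arc length. Define
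\begin{align}
F(\bm z)&=\max_i\angle(\bm w_i,\bm z-\bm o_i),\\
K&=\{\bm z:\bm n_j^\top\bm z\le H_j-\varrho\ \ \forall j,\ \ F(\bm z)\le\beps\},\\
L&=\tfrac12\diam Q+2\eta\varrho.
\end{align}
The set $K$ is a bounded intersection of finitely many closed half-planes. The estimate, held at $\hat{\bm x}(0)$ so far, is now set permanently to the point $\hat{\bm x}\in K$ of least norm such that
\begin{equation}\label{eq:est}
\norm{\hat{\bm x}-\bm z}\le\tfrac2{\sqrt3}L\tan F(\bm z)\quad\text{for all }\bm z\in K.
\end{equation}
Lemma~\ref{lem:est} shows that these convex constraints are feasible.

\subsection{Circumnavigation Controller}

After Step 3, the agent moves along the ray from $\hat{\bm x}$ through its position until its distance from $\hat{\bm x}$ equals
\begin{equation}\label{eq:R}
R=\max\Big\{d^*,\ r+\max_{\bm z\in K}\norm{\bm z-\hat{\bm x}}\Big\}.
\end{equation}
From then on it applies
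\begin{equation}\label{eq:orbit}
\bm u=\omega^*J(\bm y-\hat{\bm x}).
\end{equation}

We call the motion before \eqref{eq:orbit} the \textit{approach}. Its speed is a function of the distance $\ell$ traveled so far. Fix a continuous nondecreasing $V:[0,\infty)\to(0,\infty)$ with $I=\int_0^\infty\mathrm d\ell/V(\ell)<\infty$, and set
\begin{equation}\label{eq:speed}
\norm{\bm u}=\dot\ell=\frac{I}{T_c}V(\ell).
\end{equation}
One example is $\norm{\bm u}=(d^*+\ell)^2/(d^*T_c)$.

\section{STABILITY ANALYSIS}

Section~\ref{sec:prelim} shows that Steps 1 and 2 are safe and terminate. Section~\ref{sec:accuracy} bounds the final polygon and the estimation error. Section~\ref{sec:main} contains the main theorems and their converses. The analysis of the algorithm uses two assumptions.

\begin{assumption}\label{as:one}
The target is stationary and $d(0)>0$.
\end{assumption}

\begin{assumption}\label{as:two}
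The sensor has error level $\eps\in[0,\beps]$, and \eqref{eq:limit} and \eqref{eq:design} hold.
\end{assumption}

The letter $C$ denotes constants that depend only on $\beps,N,m,\eta$. With $\kappa=s/(1-c)$, define
\begin{equation}
d_\eps=\frac{d^*}{1+\kappa\tan\eps},\qquad b_\eps=d^*-d_\eps.
\end{equation}
Since $\eps\le\pi/2-\beta$, we have $c-s\tan\eps\ge0$. Direct substitution then gives
\begin{equation}\label{eq:fixed}
(c-s\tan\eps)\,d_\eps+\varrho=d_\eps,\qquad r<\varrho\le d_\eps\le d^*.
\end{equation}

\subsection{Preliminary Results}\label{sec:prelim}

\begin{lemma}\label{lem:test}
Let test $j$ be applied at a point $\bm y$ with $\bm y-\bm x=g\bm n_j+\xi\bm\tau_j$ and $g>0$. If $\xi\ge g\tan\eps$, then $\sigma=+1$. Whatever the outcome,
\begin{equation}\label{eq:cert}
\bm n_{j+\sigma i}^\top(\bm y-\bm x)\ge(c-s\tan\eps)g\ge0,\quad0\le i\le m.
\end{equation}
\end{lemma}

\begin{proof}
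Let $\psi=\arctan(\xi/g)$. The signed angle from $\bm n_j$ to $-\bm w$ is $\psi+e$ with $|e|\le\eps$, and $|\psi+e|<\pi$. Thus $\sigma=+1$ exactly when $\psi+e\ge0$. This proves the first claim. It also gives $\sigma\psi\ge-\eps$, that is, $\sigma\xi\ge-g\tan\eps$. With $\alpha=2\pi i/N\le\beta$, the left side of \eqref{eq:cert} equals
\begin{equation*}
g\cos\alpha+\sigma\xi\sin\alpha\ge g(\cos\alpha-\sin\alpha\tan\eps).
\end{equation*}
The last expression is decreasing in $\alpha\in[0,\beta]$.
\end{proof}

Let $g_j=H_j-\bm n_j^\top\bm x$ be the signed distance from the target to the $j$th line defining $Q$. These numbers are unknown to the agent.

\begin{lemma}\label{lem:one}
Step 1 ends after a path of length at most $C(d(0)+d^*)$ and at most $C\log(2+d(0)/d^*)$ readings. Along this path, $d\ge\min\{d(0),d^*\}$. At its end, the agent is outside $\inter Q$ and $d^*\le g_j\le C(d(0)+d^*)$ for all $j$.
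\end{lemma}

\begin{proof}
We show by induction that $\bm p_k$ is defined and
\begin{equation}\label{eq:ind}
\bm n_{km}^\top(\bm p_k-\bm x)\ge0.
\end{equation}
For $k=0$, this follows from $\eps<\pi/2$. Assume \eqref{eq:ind}, and put $j=km$ and $D_k=\norm{\bm p_k-\bm x}+d^*$. The distance $d$ does not decrease between $\bm p_k$ and $\bm q_k$. Write $\bm q_k-\bm x=g\bm n_j+\xi_0\bm\tau_j$. Then $g\ge d^*$, so $d\ge d^*$ on the whole ray from $\bm q_k$ in the direction $\bm\tau_j$.

By the Cauchy--Schwarz inequality, $g\tan\eps-\xi_0\le D_k/\cos\beps$. By Lemma~\ref{lem:test}, the test therefore returns $+1$ at every distance of at least $D_k/\cos\beps$ from $\bm q_k$. Since $D_k\ge d^*$, the doubling stops within distance $2D_k/\cos\beps$. Consequently
\begin{equation*}
D_{k+1}\le D_k+\frac{2D_k}{\cos\beps}+d^*\le\frac{4D_k}{\cos\beps}.
\end{equation*}
Inequality \eqref{eq:cert} gives \eqref{eq:ind} for $k+1$. It also shows that the values assigned in \eqref{eq:init} satisfy $d^*\le g_{j+i}\le D_{k+1}$.

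There are $M$ legs and $D_0=d(0)+d^*$, which gives the stated bounds. Finally, for $j=(M-1)m$, the value $H_j$ was set on the penultimate leg and is not overwritten on the last. Hence $\bm n_j^\top\bm p_M=H_j$, and $\bm p_M\notin\inter Q$.
\end{proof}

Every direction lies within $\pi/N$ of some $\bm n_j$. It follows that, for $a\ge0$,
\begin{equation}\label{eq:ngon}
\{\bm z:\bm n_j^\top(\bm z-\bm x)\le a\text{ for all }j\}\subset B(\bm x,\lambda a).
\end{equation}
The next lemma shows that no outcome of a test can either endanger the agent or stall the contraction.

\begin{lemma}\label{lem:two}
Throughout Step 2, the agent is outside $\inter Q$ and
\begin{equation}\label{eq:inv}
g_j\ge d_\eps\ \text{ for all }j,\quad\text{so that}\quad B(\bm x,d_\eps)\subset Q.
\end{equation}
The step ends after a path of length at most $C(d(0)+d^*)$ and at most $C\log(2+d(0)/d^*)$ readings.
\end{lemma}

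\begin{proof}
\textbf{Part I (invariance).} Both claims hold initially by Lemma~\ref{lem:one}. Since $\bm n_j^\top\bm y_j=H_j$, the test point is outside $\inter Q$, and so is the route to it. An update only shrinks $Q$.

From $\bm n_{j\pm m}=c\bm n_j\pm s\bm\tau_j$ we obtain
\begin{align}
\Gamma_j&=\tfrac12(g_{j+m}+g_{j-m})-cg_j-\varrho,\label{eq:gain2}\\
\bm y_j-\bm x&=g_j\bm n_j+\frac{g_{j+m}-g_{j-m}}{2s}\bm\tau_j.\label{eq:point2}
\end{align}
The value of $g_{j+\sigma m}$ after \eqref{eq:update} is therefore
\begin{align*}
g_{j+\sigma m}-\Gamma_j&=cg_j+\tfrac\sigma2(g_{j+m}-g_{j-m})+\varrho\\
&=\bm n_{j+\sigma m}^\top(\bm y_j-\bm x)+\varrho\\
&\overset{\eqref{eq:cert}}{\ge}(c-s\tan\eps)d_\eps+\varrho\overset{\eqref{eq:fixed}}{=}d_\eps.
\end{align*}
This proves \eqref{eq:inv}.

\textbf{Part II (termination).} Consider $S=\sum_jg_j\ge N\varrho$. By \eqref{eq:gain2}, the mean of the $\Gamma_j$ is $(1-c)(S/N-d^*)$. An update also requires $\max_j\Gamma_j>(1-c)\eta d^*$. Each update thus lowers $S$ by
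\begin{align*}
\max_j\Gamma_j&\ge(1-c)\max\{\eta d^*,\,S/N-d^*\}\\
&\ge\frac{(1-c)\eta}{(1+\eta)N}\,S.
\end{align*}
The last line averages the two entries with weights $1/(1+\eta)$ and $\eta/(1+\eta)$. So $S$ decreases geometrically from a value at most $C(d(0)+d^*)$. Since $S\ge N\varrho$, this bounds the number of updates.

By \eqref{eq:point2} and \eqref{eq:ngon}, we have $\norm{\bm y_j-\bm x}\le(1+1/(2s))S$ and $\per(Q)\le2\pi\lambda S$. A move is no longer than $\per(Q)$ plus the distances of its two endpoints from $\bm x$. Summing the geometric series bounds the total length.
\end{proof}

\subsection{Accuracy of the Estimate}\label{sec:accuracy}

From here on, $Q$ and $g_j$ have their final values.

\begin{lemma}\label{lem:size}
We have $\bm x\in K$ and
\begin{align}
Q&\subset B\big(\bm x,\lambda[(1+3\eta)d^*+2b_\eps]\big),\label{eq:Qsize}\\
K&\subset B\big(\bm x,\,d^*-r+2\lambda b_\eps\big).\label{eq:Ksize}
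\end{align}
\end{lemma}

\begin{proof}
Since $g_j\ge\varrho$ and $F(\bm x)\le\eps$, the target lies in $K$. Fix $j$ and put $v_k=g_{j+km}-(1+\eta)d^*$. By \eqref{eq:gain2}, the stopping rule of Step 2 gives $v_{k+1}+v_{k-1}\le2cv_k$. By \eqref{eq:inv}, $v_k\ge-(b_\eps+\eta d^*)$. Lemma~\ref{lem:sturm} now yields
\begin{equation*}
g_j\le(1+3\eta)d^*+2b_\eps.
\end{equation*}
With \eqref{eq:ngon}, this proves \eqref{eq:Qsize}. It also gives $g_j-\varrho\le(c+3\eta)d^*+2b_\eps$, so \eqref{eq:ngon} and \eqref{eq:design} prove \eqref{eq:Ksize}.
\end{proof}

\begin{lemma}\label{lem:est}
The constraints \eqref{eq:est} have a solution in $K$. Every solution satisfies $\norm{\hat{\bm x}-\bm x}\le E_\eps$, where
\begin{equation}\label{eq:E}
E_\eps=\tfrac2{\sqrt3}\,\lambda\big[(1+5\eta)d^*+2b_\eps\big]\tan\eps.
\end{equation}
\end{lemma}

\begin{proof}
We first show that all $\bm z,\bm z'\in K$ satisfy
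\begin{equation}\label{eq:pair}
\norm{\bm z-\bm z'}\le L\big(\tan F(\bm z)+\tan F(\bm z')\big).
\end{equation}
Choose coordinates in which the two points are $(\pm a,0)$, with $a>0$. The origin lies in $K$ by convexity, so $B(\bm0,\varrho)\subset Q$. The vertical axis meets $\partial Q$ in two points at most $\diam Q$ apart. After a reflection if necessary, one of them is $(0,h_0)$ with $\varrho\le h_0\le\frac12\diam Q$.

Some reading was taken at a point $(\xi,h)$ within $\eta\varrho$ of $(0,h_0)$. Then $|\xi|\le\eta\varrho<(1-\eta)\varrho\le h$, and hence
\begin{equation*}
h\le h+\xi^2/h\le h_0+2\eta\varrho\le L.
\end{equation*}
The angle $\chi\in(0,\pi)$ subtended at $(\xi,h)$ by $\bm z$ and $\bm z'$ satisfies
\begin{equation*}
\cot\chi=\frac{\xi^2+h^2-a^2}{2ah}\le\frac L{2a}-\frac a{2L}=\cot\Big(2\arctan\frac aL\Big).
\end{equation*}
Thus $2\arctan(a/L)\le\chi\le F(\bm z)+F(\bm z')$. Convexity of the tangent on $[0,\pi/2)$ gives \eqref{eq:pair}.

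By \eqref{eq:pair}, the discs $B(\bm z,L\tan F(\bm z))$ with $\bm z\in K$ intersect pairwise. Lemma~\ref{lem:expand} provides a point satisfying \eqref{eq:est}. Projecting it onto $K$ does not increase its distance from any point of $K$, so a solution exists in $K$.

Finally, take $\bm z=\bm x$ in \eqref{eq:est}. We have $F(\bm x)\le\eps$, and \eqref{eq:Qsize} gives $L\le\lambda[(1+5\eta)d^*+2b_\eps]$.
\end{proof}

Since $\lambda<5/4$, $\eta<1/3$ and $b_\eps\le d^*$, the error terms obey the simpler bounds
\begin{equation}\label{eq:simple}
E_\eps\le7d^*\tan\eps,\qquad b_\eps\le\kappa d^*\tan\eps.
\end{equation}

\subsection{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:one} and \ref{as:two} hold, and let $\hat{\bm x}(0)$ be arbitrary. Under the algorithm of Section~\ref{sec:alg}, the motion exists for all $t\ge0$ and
\begin{equation}\label{eq:clear}
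d(t)\ge\min\big\{d(0),\ \max\{r,\ d^*-\max\{b_\eps,E_\eps\}\}\big\}.
\end{equation}
For $t\ge T_c$, the agent encircles the target once in every period $2\pi/\omega^*$, and
\begin{align}
\norm{\tilde{\bm x}(t)}&\le E_\eps,\label{eq:m1}\\
|d(t)-d^*|&\le2E_\eps+2\lambda b_\eps,\label{eq:m2}\\
|\dot\theta(t)-\omega^*|&\le\omega^*E_\eps/r.\label{eq:m3}
\end{align}
For exact bearings, these three errors vanish and $d(t)\ge\min\{d(0),d^*\}$ for all $t\ge0$. In that case $T_c$ is the supremum of the settling time over all initial conditions.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:one}--\ref{lem:est}, the approach is well defined and has a finite length $\ell_f$. Under \eqref{eq:speed}, it takes the time
\begin{equation}\label{eq:time}
\frac{T_c}{I}\int_0^{\ell_f}\frac{\mathrm d\ell}{V(\ell)}<T_c.
\end{equation}
Hence \eqref{eq:orbit} is in force for $t\ge T_c$, and \eqref{eq:m1} follows from Lemma~\ref{lem:est}.

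Lemma~\ref{lem:one} gives \eqref{eq:clear} during Step 1. Afterwards we use two facts. First, a point outside $\inter Q$ has $d\ge d^*-b_\eps>r$, by \eqref{eq:inv} and \eqref{eq:fixed}. Second, since $\bm x\in K$, a point at distance at least $R$ from $\hat{\bm x}$ has
\begin{equation}\label{eq:outer}
d\ge R-\norm{\tilde{\bm x}}\ge\max\{r,\,d^*-E_\eps\}.
\end{equation}
The first fact covers Steps 2 and 3. It also covers the radial move if that move is outward, because $Q$ is convex, $\hat{\bm x}\in\inter Q$, and the move starts on $\partial Q$. The second fact covers an inward move and the orbit. This proves \eqref{eq:clear}. At each time the argument uses only the readings already taken, so it applies to runs on any interval.

By \eqref{eq:R} and \eqref{eq:Ksize},
\begin{equation}\label{eq:Rbound}
d^*\le R\le d^*+\norm{\tilde{\bm x}}+2\lambda b_\eps.
\end{equation}
On the orbit, $|d-R|\le\norm{\tilde{\bm x}}$, which gives \eqref{eq:m2}. The target is inside the orbit by \eqref{eq:outer}. Moreover,
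\begin{equation*}
\dot\theta=\frac{(J(\bm y-\bm x))^\top\bm u}{d^2}=\omega^*\Big(1-\frac{(\bm y-\bm x)^\top\tilde{\bm x}}{d^2}\Big),
\end{equation*}
and $d\ge r$ gives \eqref{eq:m3}.

For $\eps=0$ we have $E_\eps=b_\eps=0$. The agent cannot settle before traveling a distance $d(0)-d^*$. As in \eqref{eq:time}, the time needed for this tends to $T_c$ as $d(0)\to\infty$.
\end{proof}

\begin{theorem}\label{thm:iff}
Let $T_c,d^*,\omega^*,r,\beps>0$. A controller solving Problems~\ref{prob:loc} and \ref{prob:circ} exists if and only if
\begin{equation*}
\beps<\pi/2\quad\text{and}\quad r<d^*(1-\sin\beps).
\end{equation*}
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, take any solving controller and an exact run with $d(0)>d^*$. Let $t_1$ be the first time at which $d=d^*$. Fix $\eps\in(0,\pi/2)$ with $\eps\le\beps$, and consider the alternative targets
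\begin{equation*}
\bm z_a=\bm x+a\,\frac{\bm y(t_1)-\bm x}{d^*},\qquad0<a<d^*.
\end{equation*}
For $a=d^*\sin\eps$ and $t<t_1$,
\begin{equation*}
\angle\big(\bm x-\bm y(t),\bm z_a-\bm y(t)\big)\le\arcsin\frac a{d(t)}<\eps.
\end{equation*}
At $t=t_1$ this angle is zero. By continuity and compactness, it stays below $\eps$ on $[0,t_1]$ for some $a\in(d^*\sin\eps,d^*)$.

The same signal and response therefore form a run of level $\beps$ for this target $\bm z_a$. The distance to $\bm z_a$ exceeds $d^*-a$ initially and equals $d^*-a$ at $t_1$. Safety forces
\begin{equation*}
r\le d^*-a<d^*(1-\sin\eps).
\end{equation*}
If $\beps\ge\pi/2$, letting $\eps\to\pi/2$ contradicts $r>0$. Otherwise we take $\eps=\beps$.
\end{proof}

\begin{theorem}\label{thm:cost}
Let Assumptions~\ref{as:one} and \ref{as:two} hold. The approach has length at most $C(d(0)+d^*)$, and the sensor is read at most $C\log(2+d(0)/d^*)$ times. Moreover, let $W:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with
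\begin{equation}\label{eq:osgood}
\int_0^\infty\frac{\mathrm dD}{W(D)}<\infty.
\end{equation}
Then $V$ can be chosen so that $\sup_t\norm{\bm u(t)}\le C_WW(d(0))$, where $C_W$ is independent of the initial conditions and of the bearing errors.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:one} and \ref{lem:two} cover Steps 1 and 2. The move to $Q$ is no longer than the current distance to $\bm x$, which is at most $d(0)$ plus the length already traveled. By \eqref{eq:Qsize}, the lap has length at most $Cd^*$ and needs at most $C$ readings. Since $\hat{\bm x}\in K$, \eqref{eq:Ksize} and \eqref{eq:Rbound} give $R\le7d^*$. The radial move therefore also has length at most $Cd^*$.

Thus $\ell_f\le C_0(d(0)+d^*)$, where $C_0$ does not depend on $V$. Choose
\begin{equation*}
V(\ell)=W\big(\max\{0,\ \ell/C_0-d^*\}\big).
\end{equation*}
Then $I<\infty$, and the speed during the approach is at most $(I/T_c)W(d(0))$. On the orbit it is at most $7\omega^*d^*\le7\omega^*d^*W(d(0))/W(0)$.
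\end{proof}

The last theorem applies to every controller in the sense of Definition~\ref{def:run}.

\begin{theorem}\label{thm:lower}
Let $0<\eps<\pi/2$, and consider runs of level $\eps$.
\begin{itemize}
\item[(a)] If the controller is $(r',\eps)$-safe with $r'>0$, then at every time $t$ the suprema over targets and runs satisfy
\begin{align*}
\sup\norm{\tilde{\bm x}(t)}&\ge\tfrac2{\sqrt3}\,r'\tan\eps,\\
\sup|d(t)-d^*|&\ge\frac{r'\sin\eps}{1-\sin\eps}.
\end{align*}
\item[(b)] Suppose that $d(T_c)$ is bounded over all targets and runs, and that $\norm{\bm u}\le W(d(0))$ for a positive nondecreasing $W$. Then $\int_0^\infty\mathrm dD/W(D)\le T_c/\sin\eps$.
\item[(c)] Suppose that, whenever $d(0)\le D$, the controller achieves $\norm{\tilde{\bm x}(T_c)}\le E$ from at most $n$ readings, where $E>0$. Then $n\ge\log(D/E)/\log(1+1/\sin\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(a)} Fix $0<\eps'<\eps$. Let $Z$ be a compact convex set that is seen under an angle of at most $2\eps'$ from every point at distance at least $r'$ from it. Start the agent at such a point. We construct one signal that is a run for all targets in $Z$.

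Point $\bm w$ along the bisector of the cone in which $Z$ is seen, and hold it until the agent has been displaced by $r'\sin(\eps-\eps')$. Meanwhile the direction to each $\bm z\in Z$ turns by at most $\eps-\eps'$, so \eqref{eq:sensor} holds for all of them. Safety keeps the agent at distance at least $r'$ from $Z$, and the construction can be repeated. The switching times cannot accumulate, since runs have finite length on bounded intervals. Hence $\bm y(t)$ and $\hat{\bm x}(t)$ are the same for all targets in $Z$, at all times.

First let $Z$ be an equilateral triangle with side $2r'\tan\eps'$. From an exterior point $\bm y$, its viewing angle is the angle subtended by one of its sides. Let $\bm q$ be the point of that side nearest to $\bm y$, so that $\norm{\bm q-\bm y}\ge r'$. Each endpoint $\bm z$ satisfies $(\bm z-\bm q)^\top(\bm q-\bm y)\ge0$, whence
\begin{equation*}
\angle(\bm z-\bm y,\bm q-\bm y)\le\arctan(\norm{\bm z-\bm q}/r').
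\end{equation*}
By concavity of the arctangent, the two angles add up to at most $2\eps'$, as required. Some vertex lies at least the circumradius $2r'\tan\eps'/\sqrt3$ away from $\hat{\bm x}(t)$.

Next let $Z$ be a disc of radius $a=r'\sin\eps'/(1-\sin\eps')$. It qualifies because $a/(a+r')=\sin\eps'$. The distances from $\bm y(t)$ to its points fill an interval of length $2a$, so one of them differs from $d^*$ by at least $a$. Letting $\eps'\to\eps$ proves both bounds.

\textbf{(b)} Take $\bm y(0)=\bm0$ and a constant signal $\bm w$. Let $t(a)\in[0,\infty]$ be the first time at which $\norm{\bm y}=a$. Until that time, the signal is a run for the target $(a/\sin\eps)\bm w$. The speed is therefore at most $W(a/\sin\eps)$, and the response exists.

If $t(a)>T_c$, this run has $d(T_c)\ge a/\sin\eps-a$, which is impossible for large $a$. By monotonicity, $t(a)\le T_c$ for all $a$. For every $h>0$, it follows that
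\begin{align*}
T_c&\ge\sum_{k\ge1}\big[t(kh)-t((k-1)h)\big]\\
&\ge\sum_{k\ge1}\frac h{W(kh/\sin\eps)}\ge\int_h^\infty\frac{\mathrm da}{W(a/\sin\eps)}.
\end{align*}
Let $h\to0$ and substitute $D=a/\sin\eps$.

\textbf{(c)} We maintain a disc $B(\bm z,a)$ of targets compatible with all readings, starting from $B(\bm y(0),D)$. Suppose a reading is requested at $\bm y$, and put $a'=a\sin\eps/(1+\sin\eps)$. Move $\bm z$ a distance $a-a'$ directly away from $\bm y$, in any direction if $\bm z=\bm y$, and call the result $\bm z'$. Then $B(\bm z',a')\subset B(\bm z,a)$ and $\norm{\bm z'-\bm y}\ge a'/\sin\eps$. Returning the direction to $\bm z'$ is thus compatible with every target in $B(\bm z',a')$. After at most $n$ readings, a disc of radius at least $D(1+1/\sin\eps)^{-n}$ remains, and $E$ is at least this radius.
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
By \eqref{eq:clear}, our controller is $(r',\eps)$-safe with $r'=d^*(1-O(\eps))$. The ratio of $E_\eps$ to the first bound in (a) therefore tends to $\lambda(1+5\eta)$ as $\eps\to0$, and this factor can be made arbitrarily close to $1$. The second bound in (a) shows that \eqref{eq:m2} has the optimal order as $\eps\to0$. By (b), condition \eqref{eq:osgood} is necessary as well as sufficient. For example, a peak speed of order $d(0)\log^2d(0)$ is attainable, whereas $d(0)\log d(0)$ is unattainable at every positive error level. By (c), the logarithmic number of readings has the optimal order in $d(0)$.
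\end{remark}

\begin{remark}[Comparison with \cite{sui2025}]\label{rem:compare}
For $\eps=0$, Theorem~\ref{thm:main} gives the convergence claims of \cite[Theorems~4.1--4.3]{sui2025}, with $T_c$ equal to the earlier of their two deadlines. It does so without their hypothesis $\norm{\tilde{\bm x}(0)}<d^*$.

That hypothesis cannot simply be dropped for their controller. As long as $d>0$, their $\norm{\tilde{\bm x}}$ solves an autonomous scalar equation. Also $\dot d=-f(\norm{\hat{\bm x}-\bm y}-d^*)$, where $f$ is positive and increasing on $(0,\infty)$. If $\norm{\tilde{\bm x}(0)}=4d^*$, then $\norm{\tilde{\bm x}}\ge3d^*$ up to a time $t_0>0$ that does not depend on $\bm y(0)$. If in addition $d(0)<\min\{d^*,t_0f(d^*)\}$, then $\dot d\le-f(d^*)$, and the agent hits the target before $t_0$.
\end{remark}

\begin{remark}[A simpler estimate]
In place of \eqref{eq:est}, one may minimize $F$ over $K$, which is a quasiconvex problem with polygonal sublevel sets. By \eqref{eq:pair}, Theorems~\ref{thm:main} and \ref{thm:cost} then hold with $\sqrt3E_\eps$ in place of $E_\eps$.
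\end{remark}

\section{DESIGN EXAMPLES}

Table~\ref{tab:design} lists three choices that satisfy \eqref{eq:design}. It compares the guaranteed clearance with the limit of Theorem~\ref{thm:iff} and gives the accuracy factor of Remark~\ref{rem:sharp}. The entries are evaluations of the formulas, not simulation results. For errors of up to $10^\circ$, a polygon with nine sides already secures about $97\%$ of the limiting clearance.

\begin{table}[h]
\centering
\caption{Admissible design constants.}
\label{tab:design}
\begin{tabular}{ccccccc}
\hline
$\beps$&$N$&$m$&$\eta$&$r/d^*$&$1-\sin\beps$&$\lambda(1+5\eta)$\\
\hline
$10^\circ$&9&2&0.004&0.80&0.826&1.09\\
$30^\circ$&12&2&0.010&0.45&0.500&1.09\\
$60^\circ$&36&3&0.003&0.12&0.134&1.02\\
\hline
\end{tabular}
\end{table}

\section{CONCLUDING REMARKS}

For a stationary target and a planar single integrator, we determined exactly which bearing error bounds and clearances are compatible with global predefined-time BoTLC. The controller that attains them converges exactly when the bearings are exact, and its residuals scale with the actual error level otherwise.

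The control is only piecewise continuous, and the final orbit relies on the agent's own position and takes no further bearings. Our constant $C$ grows quickly as $\beps\to\pi/2$, and we have not optimized it. Open directions include the exact minimax error at a fixed positive error level, moving targets, curvature constraints and experimental validation.

\end{document}
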